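# Nonparametric Latent Tree Graphical Models: A Short Proof of Sparsistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Liu, Parikh and Xing showed that neighbor joining, run on a kernel pseudo-determinant distance, recovers a nonparametric latent tree with high probability. Their proof imports its hardest step, the stability of neighbor joining, from phylogenetics. We give a short, complete proof in which this step is a single comparison across one edge of the tree. The only outside results used are the inequalities of Hoeffding and Mirsky. We also correct the printed sample size condition, which is insufficient as stated, to the condition that the original argument requires.

## 1 Introduction

Latent tree models explain the dependence among many observed variables by a tree of unobserved ones. A standard way to learn the tree is to estimate an additive distance between the leaves and pass it to the neighbor joining algorithm (Saitou and Nei, 1987; Studier and Keppler, 1988). For discrete data, log-determinants provide such a distance (Steel, 1994). Anandkumar et al. (2011) used products of leading singular values for vector data, and Song et al. (2014) used the same products for kernel covariance operators. The main theorem of the latter paper, its Theorem 7, asserts that the resulting tree estimator is consistent. Its proof has three ingredients:

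- additivity of the normalized distance, by Sylvester's determinant theorem and induction;
- concentration of all covariance and cross-covariance operators;
- a stability theorem for neighbor joining, quoted from Mihaescu et al. (2009).

Most of the work lies in the third ingredient, which later analyses also quote (e.g., Zhang and Tan, 2021). It is due to Atteson (1999), and the simplest earlier proof we know is that of Elias and Lagergren (2009). That proof and the one by Mihaescu et al. rule out a wrong pair of leaves by two separate arguments: a "visibility lemma" when one of the leaves has a sibling, and an analysis of the subtrees along their path when neither does. Short proofs for exact distances, without an error margin, were given by Bryant (2005) and Weller (2023).

In this paper, one argument handles every wrong pair. We cut an internal edge between the two leaves and compare them with any two sibling leaves on the smaller side. The cut edge alone pays for all the estimation error. The closest earlier idea is in Mihaescu et al. (2009, Proposition 27 and Lemma 29 of the arXiv version), who also pass to the smaller side of an edge, but then average over all its pairs by a long count. Other devices below are known as well. These are the edgewise expansion of the selection criterion (Atteson, 1999; Elias and Lagergren, 2009), its insensitivity to leaf edges (Gascuel, 1994), and the use of leaf edges of either sign in the induction (Mihaescu et al., 2009). Our concentration step follows Song et al., applied to fewer operators.

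The statement needs one correction. In the notation of Section 2, the printed hypothesis is

$$
\frac{n\,\sigma_{\min}^2\,I_{\min}}{k\log O}\to\infty. \tag{1}
$$

Under (1) alone the theorem is false, for every estimator (Appendix A). We prove it under

$$
\frac{n\,\sigma_{\min}^2\,\min\{I_{\min}^2,\,k\}}{k\log O}\to\infty. \tag{2}
$$

This is exactly what the original argument requires. Its final inequality (39) needs the term $I_{\min}^2$. The proof of its Theorem 6 takes the relative errors of the singular values to be at most $1/2$, and deducing this from its concentration bound needs the term $k$. That term cannot be dropped either (Appendix B).

Condition (1) implies (2) whenever $c\le I_{\min}\le Ck$ for positive constants $c,C$. In this range, which includes the constant-parameter setting discussed by Song et al., we obtain their theorem as printed. Outside it we claim the conclusion only under (2).

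Section 2 fixes the model and Section 3 outlines the argument. Section 4 contains the whole proof. The appendices contain the two counterexamples.

## 2 Latent Tree Graphical Models

Let $T^*$ be a tree with $O\ge4$ leaves, and let $(X_s)$ be random variables indexed by its nodes and Markov with respect to it. We assume:

**(A1)** The leaves are observed and have a common domain. Every other node is hidden, has three neighbors, and takes values in $\{1,\dots,k\}$.

An edge is *pendant* if it meets a leaf and *internal* otherwise. A *cherry* is a pair of leaves with a common neighbor.

Let $\phi$ be the measurable feature map of a kernel $K$, with values in a separable Hilbert space $\mathcal F$, and suppose $K(x,x)\le\kappa$ for a constant $\kappa$. Put $\phi_s=\phi(X_s)$ at a leaf. At a hidden node, let $\phi_s\in\mathbb R^k$ be the indicator vector of $X_s$. Writing $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, define

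$$
\mathcal C_{st}=\mathbb E[\phi_s\otimes\phi_t],\qquad |\mathcal C|_*=\prod_{i=1}^k\sigma_i(\mathcal C),
$$

$$
d_{st}=-\log|\mathcal C_{st}|_*+\tfrac12\log|\mathcal C_{ss}|_*+\tfrac12\log|\mathcal C_{tt}|_* . \tag{3}
$$

Let $I_{\min}$ be the minimum of $d_{st}$ over the edges of $T^*$. We take $I_{\min}>0$, as (1) already requires. The second assumption of Song et al. is needed only for distinct leaves:

**(A2)** The minimum $\sigma_{\min}$ of $\sigma_k(\mathcal C_{st})$ over distinct leaves $s,t$ is positive.

Given $n$ independent observations of the leaves, let $\widehat{\mathcal C}_{st}=\frac1n\sum_i\phi(x_s^i)\otimes\phi(x_t^i)$, and define $\widehat d_{st}$ by substituting these operators in (3). If $\widehat{\mathcal C}_{ss}g=0$, then $g$ is orthogonal to every $\phi(x_s^i)$, so $\widehat{\mathcal C}_{ts}g=0$. Hence

$$
\operatorname{rank}\widehat{\mathcal C}_{ss}\ge\operatorname{rank}\widehat{\mathcal C}_{st}, \tag{4}
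$$

and the same holds for the population operators. The model, including $k$ and $O$, may vary with $n$.

## 3 Overview of the Technique

The proof follows one property from the data through every round of the algorithm.

**Definition 1.** Let $T$ be a tree whose non-leaf nodes have degree three, and let $I>0$. A symmetric array $D$, indexed by pairs of distinct leaves, is *$I$-close to $T$* if there are real edge weights $w_e$, with $w_e\ge I$ on internal edges, such that

$$
|D_{st}-\rho_{st}|\le I/6\quad\text{for all } s\ne t,\qquad\text{where }\ \rho_{st}=\sum_{e\in\mathrm{Path}(s,t)}w_e .
$$

The pendant weights are unrestricted. They absorb the last two terms of (3), so we need no error bound for $\widehat{\mathcal C}_{ss}$. They also absorb the offset created when two leaves are merged, so errors do not accumulate. It remains to show that the array $-\log|\widehat{\mathcal C}_{st}|_*$ is close to $T^*$, and that closeness forces the algorithm to choose a cherry.

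## 4 Structure Learning

### 4.1 The Pseudo-determinant Along a Path

For distinct leaves, write $L_{st}=-\log|\mathcal C_{st}|_*$ and $\widehat L_{st}=-\log|\widehat{\mathcal C}_{st}|_*$.

**Lemma 2.** *There are real edge weights on $T^*$, equal to $d_{uv}$ on each internal edge $(u,v)$, whose path sums between leaves are the $L_{st}$.*

*Proof.* If a hidden node $u$ separates $s$ from $t$, the Markov property gives

$$
\mathcal C_{st}=\sum_a\mathbb P(X_u=a)\;\mathbb E[\phi_s\mid X_u=a]\otimes\mathbb E[\phi_t\mid X_u=a].
$$

Every hidden node separates two leaves, and for these (A2) forces $k$ nonzero terms. So the diagonal matrix $\mathcal C_{uu}$ is invertible, and the identity reads $\mathcal C_{st}=\mathcal C_{su}\mathcal C_{uu}^{-1}\mathcal C_{ut}$. Along a path $s,u_1,\dots,u_r,t$ between leaves we therefore have

$$
\mathcal C_{st}=\mathcal C_{su_1}\,\mathcal C_{u_1u_1}^{-1}\,\mathcal C_{u_1u_2}\cdots\mathcal C_{u_ru_r}^{-1}\,\mathcal C_{u_rt}.
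$$

The inner factors are $k\times k$ matrices. The first factor, and the adjoint of the last, are $k\times k$ matrices followed by isometries $\mathbb R^k\to\mathcal F$. These isometries do not affect singular values, and $|\cdot|_*=|\det(\cdot)|$ on $k\times k$ matrices. Hence $|\cdot|_*$ is multiplicative over this product, and it is nonzero on every factor by (A2).

Take negative logarithms, and divide each term $\log|\mathcal C_{uu}|_*$ equally between the two path edges at $u$. An internal edge $(u,v)$ receives $d_{uv}$. The pendant edge $(s,u)$ receives $-\log|\mathcal C_{su}|_*+\frac12\log|\mathcal C_{uu}|_*$, which does not depend on $t$. □

### 4.2 Concentration of the Empirical Pseudo-determinant

We use two standard inequalities.

- **Hoeffding's inequality in Hilbert space** (Pinelis, 1994, Theorem 3.5). If $\xi_1,\dots,\xi_n$ are independent centered vectors in a separable Hilbert space with $\|\xi_i\|\le b$, then $\mathbb P(\|\frac1n\sum_i\xi_i\|\ge r)\le2e^{-nr^2/(2b^2)}$.
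- **Mirsky's inequality** (Mirsky, 1960). For matrices, and hence for finite rank operators, $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Lemma 3.** *For distinct leaves $s,t$ and $0<\epsilon\le\sqrt k$,*

$$
\mathbb P\big(|\widehat L_{st}-L_{st}|>\epsilon\big)\le2\exp\Big(-\frac{n\sigma_{\min}^2\epsilon^2}{32\kappa^2k}\Big).
$$

*Proof.* Put $r=\sigma_{\min}\epsilon/(2\sqrt k)\le\sigma_{\min}/2$. Since $\|\phi(x)\otimes\phi(y)\|_{HS}\le\kappa$, Hoeffding's inequality with $b=2\kappa$ gives $\|\widehat{\mathcal C}_{st}-\mathcal C_{st}\|_{HS}\le r$ except with the stated probability. Both operators have finite rank. By Mirsky's inequality, their vectors of $k$ leading singular values are then within Euclidean distance $r$. All these values lie in $[\sigma_{\min}/2,\infty)$, where the logarithm is $2/\sigma_{\min}$-Lipschitz. The Cauchy–Schwarz inequality gives $|\widehat L_{st}-L_{st}|\le2\sqrt k\,r/\sigma_{\min}=\epsilon$. □

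### 4.3 The Algorithm and Its Guarantee

**Algorithm 1 (Neighbor joining).** The input is a symmetric array $D$ on the leaves, which form the initial working set. While the working set has $m\ge4$ nodes:

1. Choose distinct $x,y$ minimizing
$$Q_D(x,y)=(m-2)D_{xy}-\sum_{l\ne x}D_{xl}-\sum_{l\ne y}D_{yl}.$$
2. Attach $x$ and $y$ to a new node $u$, which replaces them in the working set.
3. Set $D_{ul}=\frac12(D_{xl}+D_{yl}-D_{xy})$ for every other working node $l$.

Finally, attach the last three nodes to one new node.

Let $\widehat T$ be the output for $D=\widehat d$. We count the procedure as failing if some $\widehat d_{st}$ is not a finite number. The next lemma is the key step.

**Lemma 4.** *If $D$ is $I$-close to a tree $T$ with $m\ge4$ leaves, then every minimizer of $Q_D$ is a cherry of $T$.*

*Proof.* Deleting an edge splits $T$ into two *sides*. Write $|S|$ for the number of leaves of $T$ in a side $S$. Put $c_e(s,t)=1$ if $e$ separates $s$ from $t$. Otherwise put $c_e(s,t)=|S|$, where $S$ is the side of $e$ containing neither. Then

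$$
Q_\rho(s,t)=-2\sum_e w_e\,c_e(s,t). \tag{5}
$$

Indeed, by linearity it suffices to give one edge weight $1$ and all others weight $0$. The left side is then $(m-2)-m=-2$ if that edge separates $s$ from $t$, and $-2|S|$ if it does not. Note that $c_e\ge1$ always, and that $c_e\equiv1$ for pendant $e$.

Suppose $s,t$ is not a cherry, so that its path contains an internal edge $f$. Let $A$ be a side of $f$ with $|A|\le m/2$. Let $x,y$ be a cherry in $A$; one is attached to any non-leaf node of $A$ farthest from $f$. We claim that

$$
c_e(x,y)\ge c_e(s,t)\quad\text{for every edge }e. \tag{6}
$$

This is clear if $e$ is pendant or lies on the path from $s$ to $t$. Any other edge $e$ has a side $S$ disjoint from that path, with $c_e(s,t)=|S|$. Being internal, $e$ does not separate $x$ from $y$. If $x,y\notin S$, then (6) is an equality. If $x,y\in S$, then $S\subseteq A$, because $S$ is connected, meets $A$ and avoids $f$. In that event $c_e(x,y)=m-|S|\ge|S|$, which proves (6).

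At the edge $f$ itself, $c_f(x,y)-c_f(s,t)=m-|A|-1\ge(m-2)/2$. The pendant terms of (5) are the same for both pairs, and the internal weights are at least $I$, so

$$
Q_\rho(s,t)-Q_\rho(x,y)\ge(m-2)I. \tag{7}
$$

Finally, $Q_D(s,t)=(m-4)D_{st}-\sum_{l\ne s,t}(D_{sl}+D_{tl})$ has coefficients of total absolute value $3m-8$. Thus $|Q_D-Q_\rho|\le(3m-8)I/6<(m-2)I/2$ at every pair, and (7) gives $Q_D(s,t)>Q_D(x,y)$. □

**Theorem 5 (Sparsistency).** *Under (A1) and (A2),*

$$
\mathbb P(\widehat T\ne T^*)\le O^2\exp\Big(-\frac{n\,\sigma_{\min}^2\min\{I_{\min}^2,k\}}{1152\,\kappa^2k}\Big). \tag{8}
$$

*In particular, $\mathbb P(\widehat T=T^*)\to1$ under condition (2).*

The bound holds for every sample size and every rule for breaking ties. It remains true, with the same proof, if $I_{\min}$ is the minimum over internal edges only.

*Proof.* Put $I=\min\{I_{\min},\sqrt k\}$. Apply Lemma 3 with $\epsilon=I/6$ to all $\binom O2$ pairs. By Lemma 2, the array $\widehat L$ is then $I$-close to $T^*$, except with the probability in (8). When this holds, each $\frac12\log|\widehat{\mathcal C}_{ss}|_*$ is finite by (4). Adding it to the pendant weight at $s$ shows that $\widehat d$ is $I$-close to $T^*$ as well.

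We now show, by induction on the number $m$ of leaves, that Algorithm 1 returns $T$ whenever $D$ is $I$-close to $T$. For $m=3$ there is only one tree. For $m\ge4$, the algorithm joins a cherry $x,y$ by Lemma 4. Identify the new node $u$ with their common neighbor in $T$, and let $T'$ be $T$ with $x$ and $y$ deleted.

Since $\frac12(\rho_{xl}+\rho_{yl})=\rho_{ul}+\frac12\rho_{xy}$, each new entry $D_{ul}$ is within $I/6$ of

$$
\rho_{ul}+\tfrac12(\rho_{xy}-D_{xy}).
$$

The last term does not depend on $l$. Add it to the weight of the remaining edge at $u$, which is pendant in $T'$. The new array is then $I$-close to $T'$, and the induction is complete. This proves (8).

Under (2), the right side of (8) is $O^{\,2-\lambda_n}$ with $\lambda_n\to\infty$, so it tends to zero. □

**Remark 6.** Although Theorem 5 does not need it, counting one more edge recovers Atteson's optimal tolerance: errors strictly below $I/2$ suffice. In the proof of Lemma 4, let $g$ be the internal edge adjacent to the cherry, so that $c_g(x,y)=m-2$.

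If the two pairs share a leaf, then $c_g(s,t)=1$, and the gap in (7) is at least $2(m-3)I$. The coefficients of $Q_D(s,t)-Q_D(x,y)$ have total absolute value $4(m-3)$.

If the pairs are disjoint, then $g\ne f$ and $c_g(s,t)=2$, so the gap is at least $(m-2)I+2(m-4)I=(3m-10)I$. The coefficients now total $6(m-4)$.

In both cases the gap exceeds the error, and the induction is unchanged.

## 5 Conclusions

Sparsistency of kernel neighbor joining follows from one product formula, one concentration bound and one comparison across an edge. The proof quotes no stability theorem and needs no visibility lemma, quartet identities or estimates of the normalizing operators. It gives an explicit failure probability at the rate supported by the original analysis.

## A The Printed Condition Is Insufficient

Resolving an edge of small length $I$ is known to require order $I^{-2}$ samples in discrete models (Steel and Székely, 2002). We check that the same obstruction occurs here.

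Take $k=2$, $O=4$, and the Gaussian kernel on $[-\frac12,\frac12]$. The two hidden variables are uniform signs that disagree with probability $\eta=n^{-3/4}$. A leaf whose hidden neighbor equals $h$ has density $1+hx$.

The Gaussian embedding is injective on finite signed measures, so the embeddings of these two densities are linearly independent. Hence at $\eta=0$ we have $\sigma_2(\mathcal C_{st})>0$ for all nodes $s,t$, including hidden or equal ones. By continuity, all these values stay bounded away from zero as $\eta\to0$.

The internal edge has length $-\log(1-2\eta)$. A pendant edge $(s,u)$ has length $\frac12\log(|\mathcal C_{ss}|_*/|M|_*)$, where $M=\mathcal C_{su}\mathcal C_{uu}^{-1}\mathcal C_{us}$. This length does not depend on $\eta$. To see that it is positive, note that

$$
\langle g,(\mathcal C_{ss}-M)g\rangle=\mathbb E\operatorname{Var}(g(X_s)\mid X_u)\ge0,
$$

with strict inequality for nonconstant $g$. The range of $M$ is two-dimensional, so it contains such a $g$. The compression of $\mathcal C_{ss}$ to this range therefore has determinant greater than $|M|_*$. By the min–max principle, that determinant is at most $|\mathcal C_{ss}|_*$. It follows that $I_{\min}\sim2n^{-3/4}$, and (1) holds.

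Now label the leaves as $12|34$ or as $13|24$. In either case their joint density is $p=(1-\eta)p_0+\eta p_1$. Here $p_0$ is the density given that the signs agree, and it is the same for both labelings. Both $p_0$ and $p_1$ take values in $[1/16,81/16]$, so

$$
\mathrm{KL}(p^{\otimes n}\,\|\,p_0^{\otimes n})\le n\int\frac{(p-p_0)^2}{p_0}\le400\,n\eta^2\to0 .
$$

By Pinsker's inequality, the total variation distance between the two sample laws tends to zero. For any estimator, the probabilities of success on the two trees thus sum to at most $1+o(1)$, and they cannot both tend to one.

## B Squaring $I_{\min}$ Is Not Enough

Take a four-leaf tree with all variables uniform on $\{1,\dots,k\}$, and let $K(x,x')=\mathbf 1\{x=x'\}$. Along each edge, keep the value with probability $1/2$ and otherwise redraw it uniformly. For nodes $j$ edges apart, $\mathcal C_{st}$ has one singular value $1/k$ and $k-1$ singular values $2^{-j}/k$. Hence $I_{\min}=(k-1)\log2$ and $\sigma_{\min}=1/(8k)$.

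Let $k\to\infty$ and $n=\lceil k\sqrt{\log k}\,\rceil$. Then $n\sigma_{\min}^2I_{\min}^2/(k\log O)\to\infty$. However, $n=o(k\log k)$, so by the coupon collector theorem some value is never seen at leaf $1$, with probability tending to one. In that event $|\widehat{\mathcal C}_{12}|_*=0$ and $\widehat d_{12}$ is undefined. Thus (A1) and (A2) do not allow the minimum in (2) to be replaced by $I_{\min}^2$.
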